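# Query and Communication Complexity of Linearly Solvable General-Sum Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much work remains after the Cole-Hopf transformation has decoupled a cross-log-likelihood differential game. Fix an interaction matrix with inverse $\beta$, and let each player's path cost be private and lie in $[0,B]$, $B\ge1$. In the worst case, computing the equilibrium costs to a small accuracy $\delta$ takes $\Theta(\delta^{-2}e^{\|\beta\|_\infty B})$ cost queries, so forward Monte Carlo is optimal up to a constant factor. If the players interact at all, it also takes $\delta^{-2}e^{\kappa B}$ bits of communication, up to a factor $O(B)$, even with unlimited local computation. Here $\kappa$ is the largest row sum of $(|\beta_{ij}|)$ after the largest entry of each row is deleted. Both exponents persist, up to a factor $1-O(\sqrt\epsilon)$, for profiles that are $\epsilon$-equilibria from every initial time and state. For Brownian dynamics and smooth convex costs, we identify an explicit critical horizon. Below it, polynomially many queries and bits in the dimension suffice to compute the equilibrium costs. Above it, under a positivity condition on $\beta$, exponentially many are necessary.

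## I. Introduction

Linearly solvable control replaces a nonlinear Bellman equation by an expectation over reference trajectories [2], [3]. Tomar and Tanaka [1] recently extended this reduction to general-sum differential games with cross-log-likelihood costs. Their multivariate Cole-Hopf transformation yields one path integral per player, and they conclude that the players can sample independently and avoid the curse of dimensionality. However, each integrand is an exponential of a signed combination of several players' costs. It can have large variance, it need not be log-concave when the costs are convex, and a player who knows only its own cost cannot evaluate it. We ask whether a better algorithm could remove these difficulties.

Earlier work covers parts of this question. The sample bounds in [4], [5] concern particular Monte Carlo estimators. Exponential query bounds for a single non-log-concave density are obtained by hiding wells in [6], [7], and we borrow that device. Communication bounds for Nash equilibria were developed for finite games in [8], [9]. The closest results to ours come from communication complexity. Lovett and Zhang [10] prove player-by-player bounds for detecting a common element of sets of different sizes, a problem with no accuracy parameter. Bounds of order $\delta^{-2}$ are known for two players [11]–[13], including sparse inputs [14], and for the total communication of other multiparty problems [15]. We know of no earlier bound for three or more players that captures both the accuracy and the individual budgets.

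Our main result characterizes the query and bit budgets with which the players can compute the equilibrium costs. It holds for every nonsingular interaction matrix and bounded costs, and is tight up to a constant in queries and a factor linear in the cost range in bits. We then show that the exponential lower bounds survive when only an approximate feedback equilibrium is required. Finally, we locate the horizon at which interaction makes convex problems exponentially hard, although each player's stand-alone problem remains tractable. All lower bounds are worst-case, use Brownian dynamics, and are proved on games satisfying the standing assumption of [1].

Section II fixes the computational model, and Section III proves the characterization. Section IV treats approximate equilibria and convex costs. Section V applies the results to the coupling matrices of [1].

## II. Problem Formulation

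In the game of [1], player $i\in\mathcal N=\{1,\dots,N\}$ steers its own copy of
$$dx_t=f(x_t)\,dt+g(x_t)(u^i_t\,dt+d\mathrm w^i_t),\qquad x_0=0\in\mathbb R^n,\quad 0\le t\le T.$$
Its feedback $u^i$ induces a path measure $P^i$, and its nominal feedback $\bar u^i$ induces $R^i$. It minimizes
$$\mathcal J^i=\mathbb E_{P^i}\Big[G^i+\sum_j\alpha_{ij}\ell^j\Big],\qquad G^i=\int_0^TC^i_t(x_t)\,dt+\Psi^i(x_T),\qquad \ell^j=\log\frac{dP^j}{dR^j}.$$
The matrix $\alpha$ is nonsingular with positive diagonal. We write $\beta=\alpha^{-1}$ and $\|\beta\|_\infty=\max_i\sum_j|\beta_{ij}|$. As in [1], we impose the following throughout.

**Assumption 1.** For each $i$, the functions $\sum_j\beta_{ij}C^j$ and $\sum_j\beta_{ij}\Psi^j$ are continuous and bounded below.

Put $S^i=\sum_j\beta_{ij}G^j$. By [1, Theorems 2 and 4, Corollary 1], the feedback Nash equilibrium and its costs are given by
$$Z^i=\mathbb E_{R^i}e^{-S^i},\qquad \frac{dP^{i*}}{dR^i}=\frac{e^{-S^i}}{Z^i},\qquad J^i=-\sum_j\alpha_{ij}\log Z^j.\tag{1}$$
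We call the game *Brownian* if $f=0$, $g=I_n$ and all $\bar u^i=0$. Every $R^i$ is then the Wiener measure $R$.

In a *protocol*, the dynamics, the nominal feedbacks, $\alpha$ and a random string are public. A *query* by player $j$ names a path. It returns $C^j$ along the path and $\Psi^j$ at its endpoint, with any derivatives that exist. Players write bits on a common board. The board and the random string determine who writes next and what the output is. Local computation is free.

Let $q_j,b_j\in[1,\infty]$ bound the queries and bits of player $j$. The value $q_j=\infty$ means that the player knows its own costs completely. The value $b_j=\infty$ lets it publish its answers exactly, so centralized algorithms are included.

A protocol *evaluates* a game to accuracy $\delta$ if its output satisfies $\|\hat J-J\|_\infty\le\delta$ with probability at least $0.9$. It *samples* the game to accuracy $\delta$ if, for each $i$, it outputs a path whose law is within total variation distance $\delta$ of $P^{i*}$.

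Given $B_1,\dots,B_N\ge1$, let $\mathcal B$ be the class of games with continuous nonnegative costs such that $T\sup C^j+\sup\Psi^j\le B_j$.

**Problem 1.** Determine the budgets $(q_j,b_j)_{j\in\mathcal N}$ with which a protocol can evaluate every game in $\mathcal B$ to accuracy $\delta$.

Until Section IV-B, the positive constants $c$ and $C$ depend only on $\alpha$ and may change between occurrences.

## III. Main Results

The answer to Problem 1 is expressed through
$$w_{ij}=|\beta_{ij}|B_j,\qquad w_i(A)=\sum_{j\in A}w_{ij},\qquad \mathcal N_i=\{j:\beta_{ij}\ne0\}.$$

**Definition 1 (Ample Budgets).** The budgets are *$K$-ample* if, for every $i$ and every nonempty $A\subseteq\mathcal N_i$, some $j\in A$ satisfies
$$q_j\ge Ke^{w_i(A)}\qquad\text{and, if }|A|\ge2,\qquad b_j\ge Ke^{w_i(A\setminus\{j\})}.$$

We first show that ample budgets suffice. The protocol is sequential importance resampling [16], run across players instead of across time.

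**Theorem 1.** There is $C$ such that the following holds for $0<\delta\le1/2$ and for arbitrary dynamics and nominal feedbacks. If the budgets are $C\delta^{-2}$-ample, some protocol evaluates and samples every game in $\mathcal B$ to accuracy $\delta$. Player $j$ makes at most $q_j$ queries and writes at most $B_j(b_j+C\log\frac1\delta)$ bits.

*Proof.* We run the following procedure once for each $i$.

*Step 1: The protocol.* Apply Definition 1 to $\mathcal N_i$, remove the player it provides, and repeat. This orders $\mathcal N_i$ as $j_1,\dots,j_l$. Put $W_r=w_i(\{j_{r+1},\dots,j_l\})$ and $K=C_1\delta^{-2}$. Let $m_r=\lceil Ke^{W_r}\rceil$ for $0\le r<l$, and let $m_l=1$.

List $0$ consists of $m_0$ independent paths from $R^i$, generated from the public string. Player $j_r$ evaluates $f_r=\exp(-\beta_{ij_r}G^{j_r})$ on list $r-1$ and computes its average $z_r$. It forms list $r$ by $m_r$ independent draws from list $r-1$, with probabilities proportional to $f_r$. It posts the selected multiset of indices, and $\log z_r$ to accuracy $c\delta$. Let $\hat Z=z_1\cdots z_l$, and let $\hat\omega$ be the one path in list $l$.

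*Step 2: Accuracy.* For a bounded path functional $\varphi$, let $Y_r(\varphi)$ be $z_1\cdots z_r$ times the average of $\varphi\prod_{s>r}f_s$ over list $r$. The resampling rule makes $Y_r(\varphi)$ a martingale. Hence
$$\mathbb E[\hat Z\varphi(\hat\omega)]=Z^i\,\mathbb E_{P^{i*}}\varphi.\tag{2}$$
A positive random variable whose values differ by a factor at most $e^W$ has variance at most $e^W$ times its squared mean. Drawing list $r<l$ therefore multiplies the second moment of $Y(1)$ by at most $1+e^{W_r}/m_r\le1+1/K$. Drawing list $l$ leaves it unchanged. For $K\ge N$ we get
$$\mathbb E(\hat Z/Z^i-1)^2\le(1+1/K)^N-1\le2N/K.$$
For large $C_1$, Chebyshev's inequality and (1) give the required estimate of $J$. By (2), the law of $\hat\omega$ is within $\mathbb E|\hat Z/Z^i-1|\le\delta$ of $P^{i*}$.

*Step 3: Resources.* Player $j_r$ makes $m_{r-1}\le2Ke^{W_{r-1}}$ queries. For $r<l$, its multiset takes
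$$\Big\lceil\log_2\binom{m_{r-1}+m_r}{m_r}\Big\rceil\le CB_{j_r}Ke^{W_r}$$
bits, since $m_{r-1}/m_r\le2e^{w_{ij_r}}$. The rounded average and the last player's single index take at most $CB_{j_r}\log\frac1\delta$ bits. By the choice of the ordering, the sums over $i$ meet the stated bounds when $C$ is large compared with $NC_1$. ∎

The converse uses the following random games.

**Definition 2 (Well Family).** Fix $i$, a nonempty $A\subseteq\mathcal N_i$, numbers $w_j>0$ for $j\in A$, and a Brownian game with public *base* costs. Let $\phi_1,\dots,\phi_M:\mathbb R^n\to[0,1]$ be smooth with disjoint supports. Let $X_{jk}$, for $j\in A$ and $k\le M$, be independent Bernoulli variables with means $p_j=e^{-w_j}/2$. Add to the terminal cost of each $j\in A$ the function
$$-\frac{w_j}{\beta_{ij}}\sum_kX_{jk}\phi_k.$$

Write $W=\sum_{j\in A}w_j$ and $F_{jk}=e^{w_jX_{jk}}$, so that $\mathbb EF_{jk}\le3/2$. In the base game, let $Z^i_0$ be the value of $Z^i$ and let $\nu$ be the law of $x_T$ under $P^{i*}$. Then
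$$Y:=\frac{Z^i}{Z^i_0}=\int\exp\Big(\sum_{j,k}w_jX_{jk}\phi_k\Big)\,d\nu.\tag{3}$$
Let $\mathbb P_0$ be the joint law of $X$ and the random string. Let $\mathbb P_k$ be this law conditioned on $X_{jk}=1$ for all $j\in A$. Unmarked expectations refer to $\mathbb P_0$.

**Lemma 1.** Put $\theta=1/(48N)$. Suppose that every $j\in A$ satisfies
$$q_j\le\theta M\qquad\text{or}\qquad b_j\le\theta^2Mp_j.\tag{4}$$
Then there is a random variable $\Pi$ that determines the output and has the following properties.

(a) If $|A|\ge2$, or if $A=\{j\}$ and $q_j\le\theta M$, then
$$\mathbb E\operatorname{Var}\Big(\sum_k\prod_{j\in A}F_{jk}\,\Big|\,\Pi\Big)\ge\frac M2\prod_{j\in A}\frac{\operatorname{Var}F_{j1}}4.$$

(b) The total variation distance between the laws of $\Pi$ under $\mathbb P_0$ and $\mathbb P_k$, averaged over $k$, is at most $1/32$.

*Proof.* We bound what is revealed about each input and then combine the players.

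*Step 1: One player.* Call $j$ *query-limited* if $q_j\le\theta M$. The answer to a query depends on at most one bit $X_{jk}$. Whenever a query-limited player makes a query, publish that bit and its index. Let $\Pi$ consist of this enlarged board and the random string.

The inputs consistent with a value of $\Pi$ form a product set. Hence the vectors $X_j=(X_{jk})_k$ are independent given $\Pi$. Define
$$a_{jk}=\mathbb P_0(X_{jk}=1\mid\Pi,X_{j1},\dots,X_{j,k-1}).$$
We claim that
$$\sum_k\mathbb E|a_{jk}-p_j|\le3\theta Mp_j.\tag{5}$$

For a query-limited player, $a_{jk}=X_{jk}$ if this bit was published, and $a_{jk}=p_j$ otherwise. Whether a bit gets published is independent of its value. The sum is thus at most $2p_jq_j$.

For any other $j\in A$, let $\operatorname{kl}$ denote the binary relative entropy. The chain rule gives
$$\sum_k\mathbb E\operatorname{kl}(a_{jk}\|p_j)=I(X_j;\Pi)\le b_j\log2.$$
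The inequality holds because other players' entries are independent of $X_j$ given the preceding board. Now $\mathbb Ea_{jk}=p_j$, so $\mathbb E|a_{jk}-p_j|=2\mathbb E(p_j-a_{jk})_+$. Also $(p-a)_+^2\le2p\operatorname{kl}(a\|p)$. By Cauchy-Schwarz, the sum in (5) is at most $2\sqrt{2Mp_jb_j\log2}\le3\theta Mp_j$.

*Step 2: Conditional covariances.* Fix $\Pi$. Following Marton [17], take independent uniform variables $U_k$ and generate sequentially $X_{jk}=\mathbf 1\{U_k\le a_{jk}\}$ and $X'_{jk}=\mathbf 1\{U_k\le p_j\}$. Then $X'_j$ has covariance $p_j(1-p_j)I$, and
$$\mathbb E\big[|X_j-X'_j|^2\mid\Pi\big]=\sum_k\mathbb E\big[|a_{jk}-p_j|\mid\Pi\big].$$
Let $E_j$ project onto the eigenspaces of $\operatorname{Cov}(X_j\mid\Pi)$ with eigenvalue at least $p_j(1-p_j)/4$. For every remaining unit eigenvector $v$, the triangle inequality for standard deviations gives
$$\operatorname{Var}\big(v^\top(X_j-X'_j)\mid\Pi\big)\ge p_j(1-p_j)/4\ge p_j/8.$$
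Sum over these eigenvectors and use (5). This yields the first of the bounds
$$\mathbb E\operatorname{tr}(I-E_j)\le24\theta M,\qquad \Sigma_j:=\operatorname{Cov}(F_j\mid\Pi)\succeq\tfrac14\operatorname{Var}(F_{j1})E_j.\tag{6}$$
The second holds because $F_{jk}=1+(e^{w_j}-1)X_{jk}$.

*Step 3: Proof of (a).* Suppose $|A|\ge2$, and let $d=\sum_ke_k\otimes\cdots\otimes e_k$ be the diagonal tensor. The sum in (a) equals $\langle d,\bigotimes_jF_j\rangle$. With $\bar F_j=\mathbb E[F_j\mid\Pi]$, conditional independence gives
$$\operatorname{Cov}\Big(\bigotimes_jF_j\,\Big|\,\Pi\Big)=\bigotimes_j(\Sigma_j+\bar F_j\bar F_j^\top)-\bigotimes_j\bar F_j\bar F_j^\top\succeq\bigotimes_j\Sigma_j.$$
Let $\tilde E_j$ act as $E_j$ on factor $j$ and as the identity on the other factors. These projections commute, so $I-\bigotimes_jE_j\preceq\sum_j(I-\tilde E_j)$. Since there is at least one other factor, $\langle d,(I-\tilde E_j)d\rangle=\operatorname{tr}(I-E_j)$. Therefore
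$$\mathbb E\Big\langle d,\Big(\bigotimes_jE_j\Big)d\Big\rangle\ge M-24N\theta M=M/2.$$
Together with (6), this proves (a). For a single query-limited player, (a) holds because at least $M/2$ bits are unpublished and keep their product law.

*Step 4: Proof of (b).* Put $L_{jk}=\mathbb E[a_{jk}\mid\Pi]/p_j$, which has mean one. By Bayes' rule, the likelihood ratio of $\Pi$ under $\mathbb P_k$ and $\mathbb P_0$ is $\prod_jL_{jk}$. The distance is thus
$$\mathbb E\Big(1-\prod_jL_{jk}\Big)_+\le\sum_j\mathbb E(1-L_{jk})_+\le\sum_j\frac{\mathbb E|a_{jk}-p_j|}{2p_j}.$$
By (5), its average over $k$ is at most $3N\theta/2=1/32$. ∎

**Remark 1.** Part (b) is a variant of the bound in [10], modified to allow query limits. Part (a) is the new ingredient and supplies the factor $\delta^{-2}$. It is a multiplayer counterpart of the overlap estimates in [11], [12].

We can now show that ample budgets are also necessary.

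**Theorem 2.** There are $c,\delta_0>0$, depending only on $\alpha$, with the following property for all $n\ge1$, $T>0$ and $\delta\le\delta_0$. If a protocol evaluates every Brownian game in $\mathcal B$ to accuracy $\delta$, then its budgets are $c\delta^{-2}$-ample.

*Proof.* Suppose that the condition fails for $i$ and $A$. We will choose small constants $\eta$, $c_1$ and $c$, in this order.

*Step 1: The hard games.* Use Definition 2 with $w_j=w_{ij}$. Set all base costs to zero, except that $\Psi^j=B_j$ when $j\in A$ and $\beta_{ij}>0$. Every resulting game lies in $\mathcal B$, and $\nu$ is the centered Gaussian law with covariance $TI$.

Take $M=\lceil c_1\delta^{-2}e^W\rceil$ and $\delta_0^2\le c_1$. Then $v:=e^W/M$ satisfies $v\le1$ and $\delta^2\le2c_1v$. Partition $\mathbb R^n$ by its first coordinate into $M$ slabs of equal $\nu$-measure. Choose $\phi_k$ supported inside slab $k$ and so close to its indicator that, for all $X$,
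$$|\log Y-\log\bar Y|\le\delta,\qquad\text{where }\ \bar Y=\frac1M\sum_k\prod_jF_{jk}.$$
The summands of $\bar Y$ are independent, lie in $[1,e^W]$, and have mean at most $(3/2)^N$. Hence
$$\mathbb E\bar Y^2\le C,\qquad\mathbb E(\bar Y-\mathbb E\bar Y)^4\le C(v^3+v^2)\le Cv^2.\tag{7}$$

*Step 2: Two variance bounds.* Repeat the protocol $O(\log\frac1\eta)$ times and take medians. By (1), the result estimates $\log\bar Y$ within $C\delta$ with probability at least $1-\eta$. For small $c$, the repeated protocol satisfies the hypotheses of Lemma 1(a). Moreover,
$$\operatorname{Var}F_{j1}\ge\tfrac14e^{w_j}(1-e^{-w_j})^2,\qquad w_j\ge|\beta_{ij}|>0.$$
It follows that $\mathbb E\operatorname{Var}(\bar Y\mid\Pi)\ge c_2v$, where $c_2$ depends only on $\alpha$.

Let $\bar Y'$ be a conditionally independent copy of $\bar Y$ given $\Pi$. Outside an event of probability $2\eta$, we have $|\bar Y-\bar Y'|\le C\delta\max(\bar Y,\bar Y')$. By (7) and Cauchy-Schwarz,
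$$2c_2v\le\mathbb E(\bar Y-\bar Y')^2\le C\delta^2+C\sqrt\eta\,v\le C(c_1+\sqrt\eta)v.$$
This is a contradiction when $\eta$ and $c_1$ are small. ∎

**Corollary 1 (Optimal Exponents).** Let all $B_j=B$, let $\delta\le\delta_0$, and put
$$\kappa=\max_i\Big(\sum_j|\beta_{ij}|-\max_j|\beta_{ij}|\Big).$$
The least total number of queries needed to evaluate the Brownian games in $\mathcal B$ is $\Theta(\delta^{-2}e^{\|\beta\|_\infty B})$. Averaging $e^{-S^i}$ over reference paths attains this order. If $\alpha$ is not diagonal, then $\kappa>0$, and the least total number of bits lies between $c\delta^{-2}e^{\kappa B}$ and $CB\delta^{-2}e^{\kappa B}$.

*Proof.* If $\kappa=0$, every row of $\beta$ has one nonzero entry. The same then holds for $\alpha$, which is therefore diagonal. The lower bounds follow from Theorem 2 with $A=\mathcal N_i$ for a maximizing row.

The plain average attains the query bound because $\operatorname{Var}_Re^{-S^i}\le e^{\|\beta\|_\infty B}(Z^i)^2$. The budgets $q_j=\infty$ and $b_j=Ke^{\kappa B}$ are $K$-ample, as one sees by choosing the $j\in A$ with the largest $w_{ij}$. Theorem 1 then gives the upper bound on bits. ∎

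**Remark 2 (Feedback Controls).** For $n\ge2$, Theorem 2 also holds for computing the controls $u^{i*}_0(0)$ to accuracy $\delta/\sqrt T$. Multiply each $\phi_k$ by a smooth approximation to the indicator that the second coordinate is positive. Without running costs, $u_0^{i*}(0)=\mathbb E_{P^{i*}}[x_T]/T$. Its second component is then arbitrarily close to
$$\sqrt{\frac2{\pi T}}\;\frac{\bar Y-1}{\bar Y+1}.$$
Since $\bar Y\le C/\eta$ with probability at least $1-\eta$, the output determines $\log\bar Y$ within $C_\eta\delta$ with probability at least $1-2\eta$. Step 2 applies because $c_1$ is chosen after $\eta$.

## IV. Approximate Equilibria and Convex Costs

This section examines two ways in which one might hope to escape Theorem 2: relaxing the equilibrium condition and assuming convex costs. All games here are Brownian.

### A. Approximate Feedback Equilibria

An *$\epsilon$-feedback equilibrium* is a profile of Borel feedbacks of at most linear growth with the following property. From every initial pair $(t,x)$, no player can lower its cost by more than $\epsilon$ by switching to another path measure $Q\ll R_{t,x}$. The next theorem shows that such a profile stays near (1), with no explicit dependence on $n$ or $T$.

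**Theorem 3 (Stability).** Suppose that the costs grow at most quadratically, and that for some $s\in(0,1]$ and all $i,j$,
$$\mathbb E_{P^{i*}}\big(dP^{i*}/dP^{j*}\big)^s\le e^{s\Lambda}.\tag{8}$$
Put $\eta=32\sqrt\epsilon\,\max_i\sum_j|\beta_{ij}|\sqrt{\alpha_{jj}}$. If $0<\epsilon\le\min_j\alpha_{jj}$ and $\eta\le s/12$, then every $\epsilon$-feedback equilibrium satisfies
$$\|\beta(\mathcal J-J)\|_\infty\le2\eta(1+\Lambda),\qquad\max_i\mathrm{KL}(P^i\|P^{i*})\le4\eta(1+\Lambda).\tag{9}$$

*Proof.* We first show that each realized cost is nearly deterministic, and then invert $\alpha$. We use the entropy inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$.

*Step 1: Concentration of the realized cost.* Let $\Xi^i$ be the value of $G^i+\sum_j\alpha_{ij}\ell^j$ in the game started at $(t,x)$. Write $P=P^i_{t,x}$ and $y=(\Xi^i-\mathbb E_P\Xi^i)/\alpha_{ii}$. A deviation to $Q$ changes the cost by $\alpha_{ii}(\mathbb E_Qy+\mathrm{KL}(Q\|P))$.

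For $dQ\propto e^{\min(-y,K)}dP$, this change is at most $-\alpha_{ii}\log\mathbb E_Pe^{\min(-y,K)}$. Letting $K\to\infty$ gives $\mathbb E_Pe^{-y}\le e^{\epsilon/\alpha_{ii}}$. Since $\mathbb E_Py=0$ and $e^{-y}-1+y\ge y_-^2/2$,
$$\mathbb E_P|y|=2\mathbb E_Py_-\le2\sqrt{2(e^{\epsilon/\alpha_{ii}}-1)}\le4\sqrt{\epsilon/\alpha_{ii}}.$$

Now start from $(0,0)$ and let $\mathcal M_t=\mathbb E_{P^i}[\Xi^i\mid\mathcal F_t]$. This martingale is continuous because $P^i$ is equivalent to Wiener measure. The cost is additive in time, so the Markov property gives
$$\mathbb E_{P^i}\big[|\mathcal M_T-\mathcal M_t|\mid\mathcal F_t\big]\le4\sqrt{\alpha_{ii}\epsilon}.$$
The bound extends to stopping times by discrete approximation.

The John-Nirenberg inequality [18, Theorem 2.1] states that a continuous martingale obeying such a bound with constant $b<1/4$ satisfies $\mathbb Ee^{|\mathcal M_T-\mathcal M_0|}\le(1-4b)^{-1}$. Apply it to $\mathcal M/(32\sqrt{\alpha_{ii}\epsilon})$. The entropy inequality then gives, for every $Q$,
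$$\mathbb E_Q|\Xi^i-\mathcal J^i|\le32\sqrt{\alpha_{ii}\epsilon}\,\big(1+\mathrm{KL}(Q\|P^i)\big).\tag{10}$$

*Step 2: Inversion.* We have $G+\alpha\ell=\Xi$, while (1) gives $G+\alpha\ell^*=J$. Hence
$$\ell-\ell^*=\beta(\mathcal J-J)+\beta(\Xi-\mathcal J).\tag{11}$$
Let $Q$ range over the $2N$ measures $P^k$ and $P^{k*}$, and let $D$ be the largest value of $\mathrm{KL}(Q\|P^j)$. It is finite because the feedbacks grow linearly and each $dP^{k*}/dR$ is bounded. Put $\rho=\eta(1+D)$.

By (10), each component of the last term in (11) has $L^1(Q)$ norm at most $\rho$. The mean of $\ell^i-\ell^{i*}$ is nonnegative under $P^i$ and nonpositive under $P^{i*}$. Therefore
$$\|\beta(\mathcal J-J)\|_\infty\le\rho,\qquad\mathbb E_Q|\ell^i-\ell^{i*}|\le2\rho.$$
In particular, $\mathrm{KL}(P^i\|P^{i*})\le2\rho$. By (8) and the entropy inequality,
$$\mathrm{KL}(P^{k*}\|P^{j*})\le\Lambda,\qquad\mathrm{KL}(P^k\|P^{j*})\le2\rho+2\rho/s+\Lambda.$$
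Replacing $P^{j*}$ by $P^j$ adds at most $2\rho$, so $D\le\Lambda+6\rho/s$. Thus $\rho\le\eta(1+\Lambda)+\rho/2$, which proves (9). ∎

We say that a protocol *$\epsilon$-solves* a class if it evaluates every game in it to accuracy $1$, or samples every game in it to accuracy $0.1$. For each game, its target may be (1) or any $\epsilon$-feedback equilibrium.

**Lemma 2.** There is $C_0$, depending only on $\alpha$, with the following property. Consider a well family with $M\ge2$ and $\nu(\phi_k=1)\ge e^{\zeta-W}$ for all $k$. Suppose that both left sides in (9) are at most $H$ for every $\epsilon$-feedback equilibrium of every game in the family. If $\zeta\ge C_0(1+H)$, then no protocol satisfying (4) for all $j\in A$ can $\epsilon$-solve the family.

*Proof.* Put $y_0=10(3/2)^N$ and $\Omega_k=\{x_T\in\operatorname{supp}\phi_k\}$. By (3) and Markov's inequality, $\mathbb P_0(Y\le y_0)\ge0.9$. Under $\mathbb P_k$, we always have $Y\ge e^\zeta$.

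An evaluating protocol estimates $\log Y$ within $\|\beta\|_\infty+H$ with probability at least $0.9$. For large $C_0$, the estimate exceeds $\zeta/2$ with probability at least $0.9$ under each $\mathbb P_k$, and at most $0.2$ under $\mathbb P_0$. This contradicts Lemma 1(b).

Now consider sampling. With $\mathbb P_k$-probability at least $0.9$, the part of (3) outside $\operatorname{supp}\phi_k$ is at most $y_0$. In that case $P^{i*}(\Omega_k^c)\le y_0e^{-\zeta}$, and the entropy inequality gives
$$P^i(\Omega_k^c)\le\frac{H+\log2}{\zeta-\log y_0}\le0.1.$$
So the output for player $i$ lies in $\Omega_k$ with $\mathbb P_k$-probability at least $0.7$. The events $\Omega_k$ are disjoint, so the corresponding $\mathbb P_0$-probabilities average at most $1/2$. This again contradicts Lemma 1(b). ∎

**Theorem 4.** There are $c,C,\epsilon_0>0$, depending only on $\alpha$, such that the following holds for $0<\epsilon\le\epsilon_0$. If a protocol $\epsilon$-solves the Brownian games in $\mathcal B$, then for every $i$ and every nonempty $A\subseteq\mathcal N_i$, some $j\in A$ satisfies
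$$\min\{q_j,\ e^{w_{ij}}b_j\}\ge c\,e^{(1-C\sqrt\epsilon)w_i(A)}.$$

*Proof.* Use the base costs and slabs of Theorem 2, with $M$ chosen below and $\nu(\phi_k=1)\ge1/(2M)$. Every $S^l$ has oscillation at most $CW$, so (8) holds with $s=1$ and $\Lambda=CW$. Since $W\ge c$, Theorem 3 permits $H=C\sqrt\epsilon\,W$.

Set $\zeta=C_0(1+H)$ and $M=\lfloor e^{W-\zeta}/2\rfloor$. If $M\ge2$, Lemma 2 shows that (4) fails for some $j\in A$, which gives the claim. If $M<2$, the claim follows from $q_j,b_j\ge1$. ∎

### B. The Critical Horizon for Convex Costs

Fix $0\le\mu<L$. Let $\mathcal K_n$ consist of the Brownian games on $\mathbb R^n$ satisfying Assumption 1 in which every running and terminal cost is a time-independent $C^2$ function $V$ with
$$\mu I\preceq\nabla^2V\preceq LI,\qquad V(0)=0,\qquad|\nabla V(0)|\le\sqrt n.$$
With $\beta_{ij}^\pm=\max(\pm\beta_{ij},0)$, define
$$\lambda=\max_i\sum_j(L\beta_{ij}^--\mu\beta_{ij}^+),\qquad T_*=\frac1{\sqrt\lambda}\arctan\frac1{\sqrt\lambda},$$
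and set $T_*=\infty$ if $\lambda\le0$. From now on, constants may depend on all fixed parameters, but not on $n$ or $\delta$.

**Theorem 5 (Critical Horizon).**

(a) If $T<T_*$, then for $\delta\in(0,1]$ some protocol evaluates every game in $\mathcal K_n$ to accuracy $\delta$ with $\operatorname{poly}(n/\delta)$ queries and bits.

(b) Suppose that $T>T_*$ and that $\beta h^0\ge0$ componentwise for some $h^0\in(\mu,L)^N$. For every $K>1$ there is $\epsilon>0$ such that, for all large $n$, every protocol that $\epsilon$-solves $\mathcal K_n$ has a player with $\min(q_j,b_j)\ge K^n$. In the hard games, all costs are strongly convex and minimized at the origin, and $\mathbb E_{P^{l*}}|x_T|^2=O(n)$ for every $l$.

*Proof.* Define $a_T>0$ by $T=a_T^{-1/2}\arctan a_T^{-1/2}$. Case (a) is $\lambda<a_T$, and case (b) is $\lambda>a_T$. Put
$$\Gamma(x)=\int_0^T|x_t|^2dt+|x_T|^2.$$
For $0<a<a_T$, Mehler's formula for the harmonic oscillator kernel gives
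$$\mathbb E_Re^{a\Gamma/2}=\big(\cos(\sqrt aT)-\sqrt a\sin(\sqrt aT)\big)^{-n/2}.\tag{12}$$
It also shows that, under the measure proportional to $e^{a\Gamma/2}R$, the endpoint $x_T$ is centered Gaussian with covariance $\sigma^2I$, where
$$\sigma^{-2}=\sqrt a\cot(\sqrt aT)-a.\tag{13}$$
In particular, $\sigma\to\infty$ as $a\uparrow a_T$. Steps 1 and 2 prove (a), and Steps 3–5 prove (b).

*Step 1: Time discretization.* Fix $i$, write $S=S^i$, and choose $a\in(\max(\lambda,0),a_T)$. The effective running and terminal costs have Hessians between $-\lambda I$ and $CI$. Hence
$$-\tfrac a2\Gamma-Cn\le S\le C(\Gamma+n).\tag{14}$$
Divide $[0,T]$ into $m$ equal steps, and let $t^+$ be the grid point following $t$. Let $S_m$ be $S$ with $x_{t^+}$ in place of $x_t$ in the running cost. Put $D=m\int_0^T|x_{t^+}-x_t|^2dt$. Taylor's formula and Jensen's inequality give, respectively,
$$|S_m-S|\le Cm^{-1/2}(n+\Gamma+D),\qquad\mathbb E_Re^{D/(4T^2)}\le2^{n/2}.$$
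Consider the convex function $\varphi(r)=\log\mathbb E_Re^{-S-r(S_m-S)}$. By (12), (14) and Hölder's inequality, $\varphi(r)\le Cn$ for $|r|\le c\sqrt m$. By Jensen's inequality, $\varphi(0)\ge-Cn$. Convexity yields $|\varphi(1)-\varphi(0)|\le Cn/\sqrt m$ for large $m$. It thus suffices to estimate $\varphi(1)$ with $m=O(n^2/\delta^2)$.

*Step 2: Log-concave integration.* For a Lipschitz path starting at $0$, expanding the nonnegative integral $\int_0^T|\dot x_t-\sqrt{a_T}\cot(\sqrt{a_T}\,t)x_t|^2dt$ gives
$$a_T\Gamma(x)\le\int_0^T|\dot x_t|^2dt.$$
Replacing the integral in $\Gamma$ by its Riemann sum changes $\Gamma$ by at most $Cm^{-1}\int_0^T|\dot x_t|^2dt$.

View $S_m$ as a function of the normalized increments $\xi\in\mathbb R^{mn}$, and apply these bounds to piecewise linear paths. For large $m$ and all $s\in[0,1]$, the function $U_s=|\xi|^2/2+sS_m$ then satisfies
$$cI\preceq\nabla^2U_s\preceq CI,\qquad|\nabla U_s(0)|\le C\sqrt n.$$
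With $\pi_s\propto e^{-U_s}$, we have $\varphi(1)=-\int_0^1\mathbb E_{\pi_s}S_m\,ds$. Moreover, $\mathbb E_{\pi_s}|\xi|^4\le C(mn)^2$, $S_m(0)=0$ and $|\nabla S_m|\le C(\sqrt n+|\xi|)$. So it suffices to average $S_m$ over polynomially many independent draws, with $s$ uniform and $\xi$ within inverse-polynomial Wasserstein distance $W_2$ of $\pi_s$.

By [19, Theorem 1], $k$ Langevin steps of size $\tau\le2/(c+C)$ for such a potential reduce an initial $W_2$ error $e_0$ to at most
$$(1-c\tau)^ke_0+1.65(C/c)\sqrt{\tau mn}.$$
Starting from $\xi=0$, polynomially many steps therefore suffice.

The players run these steps with public noise. They post their contributions to $\nabla S_m$ and $S_m$ with inverse-polynomial rounding error. The map $\xi\mapsto\xi-\tau\nabla U_s(\xi)$ contracts by $1-c\tau$, so gradient errors of size $e_1$ displace the iterates by at most $e_1/c$. All posted numbers are polynomially bounded unless a noise vector exceeds a polynomial threshold. In that unlikely event the protocol aborts. This proves (a).

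*Step 3: A nearly critical base game.* The supremum of $\max_l(-\beta h)_l$ over $h\in(\mu,L)^N$ is $\lambda>a_T$. Fix a closed segment in this open box from $h^0$ to a point where the maximum exceeds $a_T$. Let $2d_0$ be its distance from the boundary of the box. For each $a\in(0,a_T)$, there are a point $h$ on the segment and an index $i$ with
$$\min_l(\beta h)_l=(\beta h)_i=-a.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$. Take the base costs
$$C^j(x)=\Psi^j(x)=\tfrac12|x|^2\Big[h^0_j+(h_j-h^0_j)\,\chi\big(\tau\log(|x|/r)\big)\Big].$$
The Hessian differs from the bracket times $I$ by $O(\tau)$, uniformly in $n$ and $r$. Fix $\tau>0$ so that this error is at most $d_0$.

All effective costs are at least $-a|x|^2/2$. They are nonnegative outside a ball because $\beta h^0\ge0$, so Assumption 1 holds. The effective cost of player $i$ equals $-a|x|^2/2$ for $|x|\le r$. By (12) and dominated convergence, $\nu$ tends in total variation to the Gaussian law in (13) as $r\to\infty$.

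*Step 4: Wells that preserve convexity.* Fix $\rho\le1/8$ with $(80e\rho)^{-1/2}>K$. In the ball of radius $\sigma\sqrt n$ about the origin, take a maximal $2\rho\sigma\sqrt n$-separated set containing the origin. Let $z_1,\dots,z_M$ be its nonzero points. Comparing volumes gives $M\ge(2\rho)^{-n}-1\ge(4\rho)^{-n}$. Define
$$\phi_k(x)=\chi\Big(\frac{|x-z_k|^2}{\rho^2\sigma^2n}\Big).$$
The supports are disjoint and avoid the origin. Also $\|\nabla^2\phi_k\|\le C_\chi/(\rho^2\sigma^2n)$ for an absolute constant $C_\chi$.

The set $\{\phi_k=1\}$ contains a cube of side $\rho\sigma$ inside the ball of radius $\frac98\sigma\sqrt n$. Since $\sqrt{2\pi}\,e^{81/128}<5$, choosing $r$ large gives $\nu(\phi_k=1)\ge(\rho/5)^n$.

Row $i$ of $\beta$ has entries of both signs, because $(\beta h)_i<0\le(\beta h^0)_i$. Let $A$ consist of two players in $\mathcal N_i$, and set $w_j=\frac n2\log(5e/\rho)$. The perturbations in Definition 2 have Hessian norm at most $C'\sigma^{-2}$, where $C'$ depends only on $\alpha$ and $\rho$. By (13), we can fix $a$ independently of $n$ so that this is less than $d_0$. All games in the family then lie in $\mathcal K_n$, with strongly convex costs minimized at the origin.

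*Step 5: The lower bound.* Every $S^l$ satisfies (14), uniformly in $r$ and $X$. By (12) and Jensen's inequality, $|\log Z^l|\le Cn$. For a small fixed $s$, the same bounds give (8) with $\Lambda=Cn$. They also give $\mathbb E_{P^{l*}}e^{s\Gamma}\le e^{Cn}$, which implies the second-moment claim.

Theorem 3 now permits $H=C\sqrt\epsilon\,n$, and Step 4 permits $\zeta=n$. For small $\epsilon$ and large $n$, Lemma 2 yields a player with
$$\min(q_j,b_j)>\theta^2Mp_j\ge\tfrac12\theta^2(80e\rho)^{-n/2}\ge K^n.\qquad∎$$

**Remark 3.** For $\mu=0$, the critical horizon is infinite exactly when $\alpha^{-1}$ is entrywise nonnegative. This includes the case of no interaction. The exponential complexity in (b) is therefore caused by the coupling.

## V. Example

### A. Game Setup

The simulations in [1] use the symmetric and nonreciprocal two-player couplings
$$\alpha=\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix}\qquad\text{and}\qquad\alpha=\begin{bmatrix}1&-\gamma\\\gamma&1\end{bmatrix}.$$
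We take $|\gamma|<1$ and apply the worst-case results to these matrices. For the convex class we set $\mu=0$ and $L=1$. The vector $h^0=(\frac12,\frac12)$ satisfies the positivity condition of Theorem 5(b) for both families, and $\lambda=\max_i\sum_j\beta_{ij}^-$.

### B. Results

Symmetric coupling gives $\|\beta\|_\infty=1/(1-|\gamma|)$ and $\kappa=|\gamma|/(1-\gamma^2)$. Nonreciprocal coupling gives $\|\beta\|_\infty=(1+|\gamma|)/(1+\gamma^2)$ and $\kappa=|\gamma|/(1+\gamma^2)$.

| Regime | Query exponent $\Vert\beta\Vert_\infty$ | Bit exponent $\kappa$ | Critical horizon $T_*$ |
|---|---|---|---|
| Uncoupled, $\gamma=0$ | 1 | 0 | $\infty$ |
| Attractive, $\gamma=-0.6$ | 2.5 | 0.94 | $\infty$ |
| Repulsive, $\gamma=0.6$ | 2.5 | 0.94 | 0.83 |
| Nonreciprocal, $\gamma=0.6$ | 1.18 | 0.44 | 1.48 |

For bounded costs, attraction and repulsion have the same exponents. Convexity separates them. The attractive game is tractable on every fixed horizon, while congestion avoidance and pursuit-evasion become exponentially hard in the dimension beyond a finite one.

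## VI. Conclusion

We characterized the query and bit budgets needed to compute the equilibrium costs of cross-log-likelihood games with bounded private costs. The path integral estimator of [1] has optimal worst-case query complexity up to a constant factor. Although the linear equations are decoupled, any interaction forces communication that is exponential in the cost range, even for approximate feedback equilibria. For Brownian dynamics and smooth convex costs, under the stated positivity condition, an explicit horizon separates polynomial from exponential dependence on the dimension. The factor $B$ between the bit bounds and the case $T=T_*$ remain open.
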